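\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\class}{\mbox{$\Delta_2$P}}
\newcommand{\bbb}{{\mathbb{B}}}
\newcommand{\ans}{\mathrm{ans}}
\newcommand{\acc}{\mathrm{acc}}

\begin{document}
\sloppy
\title{{\bf A direct hardness proof for uniqueness in\\ quadratic and hyperbolic 0-1 programming}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deineko, Klinz and Woeginger proved that it is {\class}-complete to decide whether a quadratic or a
hyperbolic 0-1 program has exactly one optimal solution.
Their proof rests on Papadimitriou's corresponding theorem for the knapsack problem.
We give a short proof that starts from the definition of {\class} and handles both problems with
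one construction.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $\bbb=\{0,1\}$.
A quadratic 0-1 program is specified by a symmetric integer matrix $A$ and asks for
\begin{equation}
\label{eq:qua}
\min_{x\in\bbb^n}~~ x^TAx.
\end{equation}
A hyperbolic 0-1 program is specified by integers $a_0,\ldots,a_n,b_0,\ldots,b_n$ and asks for
\begin{equation}
\label{eq:hyp}
\max_{x\in\bbb^n}~~ \frac{a_0+\sum_{i=1}^na_ix_i}{b_0+\sum_{i=1}^nb_ix_i},
\end{equation}
where vectors with denominator zero count as infeasible.
Both problems are NP-hard; see the survey by Boros \& Hammer \cite{BH}.
By a result of Hammer, Hansen, Pardalos \& Rader \cite{HHPR}, products of two linear functions
already make (\ref{eq:qua}) NP-hard.

\paragraph{Uniqueness of optimal solutions.}
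The \emph{uniqueness question} asks whether a given instance has exactly one optimal solution.
Its NP-hardness is due to Pardalos \& Jha \cite{PJ} for (\ref{eq:qua}), and to Prokopyev, Huang \&
Pardalos \cite{PHP} for (\ref{eq:hyp}).
Deineko, Klinz \& Woeginger \cite{DKW} showed that both questions are {\class}-complete, the first
one even for products of two linear functions.

Their reductions are short, but they take as given that the uniqueness question for the knapsack
problem is {\class}-hard.
That theorem comes from a paper of Papadimitriou \cite{Papa}, whose hardness results are built on a
specially designed complete problem called deterministic satisfiability.
The full argument for (\ref{eq:qua}) thus passes through deterministic satisfiability, the knapsack
problem, and a variant of subset sum.
Related work also starts from earlier completeness theorems.
Gilboa, Goldberg, Koutsoupias \& Nisan \cite[Lemma~D.2]{GGKN} deduce from \cite{Papa} that uniqueness
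is {\class}-complete for objective functions given by circuits, and Lhomme \cite{Lhomme} reduces
deterministic satisfiability in several stages to a robust knapsack problem.

\paragraph{Our results.}
We reprove both theorems of \cite{DKW} without using any earlier {\class}-hardness result.
An oracle computation is encoded by two linear forms $e,p$ and an integer $K$, and the two hard
objective functions are
\[
(e-p)(e+p) \qquad\mbox{and}\qquad \frac{1}{K-p+e}.
\]
The encoding needs one extra bit to create or break a tie, and one linear equation per gate of a
circuit.
It replaces the part played by \cite{Papa} as well as the subset sum reduction in \cite{DKW}.
It also shows that hardness persists for instances with at most two optimal solutions, and for
hyperbolic programs with numerator~$1$.

The tools are known, and the contribution is their combination into a direct proof.
Identifying the correct oracle answers as a lexicographic maximum is an idea of Krentel \cite{Krentel}.
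One variable per gate goes back to Tseitin \cite{Tseitin}, the linear description of a NAND gate
appears for instance in Groth, Ostrovsky \& Sahai \cite{GOS}, and equations are merged by positional
notation as in Karp \cite{Karp}.
From \cite{DKW} we keep the use of a variable in place of the constant~$1$, of a difference of
squares, and of a penalty in the denominator.

Section~\ref{sec:prel} constructs the two linear forms, and Section~\ref{sec:hard} derives the theorems.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Technical preliminaries}
\label{sec:prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A language belongs to {\class} if a deterministic polynomial time machine decides it with an
NP-oracle, or equivalently with an oracle for the satisfiability of Boolean formulas.
Completeness refers to polynomial time many-one reductions.
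A \emph{linear form} has integer coefficients and no constant term.
We read bit strings as binary numbers, most significant digit first.
The only result that we quote is the textbook simulation of algorithms by circuits.

\begin{proposition}
\label{pr:circuit}
(See Arora \& Barak \cite[Section~6.1]{AB})\\
Suppose that functions $F_w:\bbb^k\to\bbb^r$ are indexed by words $w$, that $k,r\ge1$ are polynomials
in $|w|$, and that $F_w(u)$ is computable from $w$ and $u$ in polynomial time.
Then a circuit of two-input NAND gates for $F_w$ can be constructed from $w$ in polynomial time.
\qed
\end{proposition}

Fix a language $L$ in {\class}, an oracle machine $M$ that decides it, and an input word $w$.
After adding a clock and dummy queries, we may assume that, whatever answers it receives, $M$ runs in
polynomial time and queries exactly $m$ formulas with at most $m$ variables each.
Here $m\ge1$ is a polynomial in $|w|$.

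Let $y=(y_1,\ldots,y_m)$ be a list of truth assignments $y_i\in\bbb^m$.
The \emph{$y$-run} executes $M$ on $w$ without the oracle: the $i$th query is answered by $1$ if
$y_i$ satisfies the queried formula, and by $0$ otherwise.
Let $\ans(y)\in\bbb^m$ be the string of these answers, and let $\acc(y)$ be $1$ if the $y$-run
accepts and $0$ if it rejects.
With one further bit $z$, define the concatenated string
\begin{equation}
\label{eq:F}
F(y,z) ~=~ \bigl(\,\ans(y),~ y,~ z\cdot\acc(y)\,\bigr).
\end{equation}
It has $r=m+m^2+1$ digits and is computable from $w,y,z$ in polynomial time.

\begin{lemma}
\label{le:F}
The function $F$ has exactly one maximizer if $w\in L$, and exactly two if $w\notin L$.
\end{lemma}
\proof
Let $\beta\in\bbb^m$ be the string of answers in the true run, in which $M$ consults the oracle.
Choose $y_i$ to satisfy the $i$th formula of the true run whenever that formula is satisfiable.
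Then the $y$-run is the true run, and $\ans(y)=\beta$.

Now take any $y$ with $\ans(y)\ne\beta$, and let $i$ be the first position where these strings differ.
The $y$-run and the true run have the same $i$th query.
If $y_i$ satisfied it, both answers would be $1$.
So the $y$-run receives $0$ and the true run receives $1$, which gives $\ans(y)<\beta$.

Hence the first block of (\ref{eq:F}) forces every maximizer to have $\ans(y)=\beta$, and the second
block forces $y$ to be the largest such list $y^*$.
The $y^*$-run is the true run.
If $w\in L$, then $\acc(y^*)=1$ and the last digit forces $z=1$.
If $w\notin L$, then $\acc(y^*)=0$ and both values of $z$ are optimal.
\qed

\begin{lemma}
\label{le:forms}
From $w$ one can compute in polynomial time an integer $K$ and linear forms $e,p$ such that
\begin{itemize}
\item[(i)] for every $x\in\bbb^n$, we have $0\le p(x)<K$ and $e(x)$ is a multiple of $2K$;
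\item[(ii)] the program
\begin{equation}
\label{eq:lin}
\max\,\{\,p(x):~ x\in\bbb^n,~ e(x)=0\,\}
\end{equation}
has exactly one optimal solution if $w\in L$, and exactly two if $w\notin L$.
\end{itemize}
\end{lemma}
\proof
Build a circuit for $F$ by Proposition~\ref{pr:circuit}, and number its gates $1,\ldots,N$.
The vector $x$ consists of the input bits of the circuit, two bits $g_j,s_j$ for every gate $j$,
and one more bit $t$.
The bit $g_j$ stands for the value of gate $j$.
If $u_j,v_j$ denote the variables that feed this gate, we put
\[
d_j ~=~ u_j+v_j+2g_j-s_j-2t.
\]
Let $t=1$.
For $u_j+v_j=0,1,2$, the equation $d_j=0$ has the single solution $(g_j,s_j)=(1,0),(1,1),(0,0)$,
respectively; in each case $g_j$ is the NAND of $u_j$ and $v_j$.
Thus every input $(y,z)$ extends in exactly one way to a solution of $d_1=\cdots=d_N=0$ with $t=1$,
and this solution evaluates the circuit correctly.

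Let $o_1,\ldots,o_r$ denote the variables at the outputs of the circuit, and define
\[
K=2^{r+1}, \qquad p=2^rt+\sum_{i=1}^r2^{r-i}o_i, \qquad e=\sum_{j=1}^N(2K)^jd_j.
\]
All coefficients have polynomial length and are computable in polynomial time, and (i) is immediate.
Moreover $e=0$ holds if and only if all $d_j$ vanish: if $e=0$, then a first non-zero $d_j$ would be
divisible by $2K$, whereas $|d_j|\le4<2K$.

The feasible solutions of (\ref{eq:lin}) with $t=1$ therefore correspond bijectively to the inputs
$(y,z)$, and have $p=2^r+F(y,z)$.
Those with $t=0$ have $p<2^r$ and are not optimal.
Now (ii) follows from Lemma~\ref{le:F}.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness of quadratic and hyperbolic programming}
\label{sec:hard}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We begin with membership in {\class}.
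The argument is the usual binary search, as in \cite{DKW}; rounding spares us the search over
rational numbers that is used there.

\begin{lemma}
\label{le:in}
For both (\ref{eq:qua}) and (\ref{eq:hyp}), the uniqueness question lies in {\class}.
\end{lemma}
\proof
For (\ref{eq:qua}) put $c(x)=-x^TAx$.
For (\ref{eq:hyp}), with objective function $h$, put $c(x)=\lfloor S^2h(x)\rfloor$ where
$S=\sum_{i=0}^n|b_i|$.
Distinct values of $h$ are at least $1/S^2$ apart, so the rounding creates no new ties.
In either case the optimal solutions are the feasible maximizers of $c$, and $c(x)$ is an integer of
polynomial length that is computable in polynomial time.
Binary search with the NP-question ``is $c(x)\ge\gamma$ for some feasible $x$?'' finds the maximum,
or detects that no vector is feasible.
One more NP-question tells whether two distinct feasible vectors attain the maximum.
\qed

\bigskip
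For the hardness proofs, let $L$ be any language in {\class}, and let $K,e,p$ be obtained from the
word $w$ by Lemma~\ref{le:forms}.
As quadratic objective function we take
\begin{equation}
\label{eq:f}
f(x) ~=~ \bigl(e(x)-p(x)\bigr)\,\bigl(e(x)+p(x)\bigr) ~=~ e(x)^2-p(x)^2.
\end{equation}
With the coefficient vectors $\mathbf{e},\mathbf{p}$ of the two forms, this is (\ref{eq:qua}) for the
symmetric integer matrix $A=\mathbf{e}\mathbf{e}^T-\mathbf{p}\mathbf{p}^T$.
If $e(x)\ne0$, then $|e(x)|>p(x)\ge0$ and $f(x)>0$.
If $e(x)=0$, as happens for $x=0$, then $f(x)=-p(x)^2\le0$.
So the minimizers of $f$ are exactly the optimal solutions of (\ref{eq:lin}), and
Lemmas~\ref{le:forms} and~\ref{le:in} give the first theorem.

\begin{theorem}
\label{th:qua}
(Deineko, Klinz \& Woeginger \cite{DKW})\\
The uniqueness question for quadratic 0-1 programs is {\class}-complete.
It remains so when the objective function is a product of two linear forms, and hence equals
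$x^TBx$ for a matrix $B$ of rank~$1$.
\qed
\end{theorem}

In our instances $B=(\mathbf{e}-\mathbf{p})(\mathbf{e}+\mathbf{p})^T$.
As with the instances of \cite{DKW}, rank~$1$ refers to the matrix before symmetrization.

\bigskip
As hyperbolic objective function we take
\begin{equation}
\label{eq:h}
h(x) ~=~ \frac{1}{K-p(x)+e(x)}.
\end{equation}
By Lemma~\ref{le:forms}(i), the denominator is negative if $e(x)<0$, lies in $[1,K]$ if $e(x)=0$, and
exceeds $2K$ if $e(x)>0$.
The function $h$ is largest where the denominator takes its least positive value, that is, where
$e(x)=0$ and $p(x)$ is as large as possible.
So the maximizers of $h$ are again exactly the optimal solutions of (\ref{eq:lin}).
This proves the second theorem of \cite{DKW}, in a slightly sharper form.

\begin{theorem}
\label{th:hyp}
The uniqueness question for hyperbolic 0-1 programs is {\class}-complete.
It remains so when the numerator is the constant~$1$ and the denominator vanishes nowhere on $\bbb^n$.
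\qed
\end{theorem}

We close by noting that the hardness result which \cite{DKW} imports from \cite{Papa} also follows
from Lemma~\ref{le:forms}.
It concerns knapsack instances with non-negative weights and profits and a prescribed total weight.
In (\ref{eq:lin}), replace the objective function by $p+e$, which changes no feasible value, and
substitute $1-x_i$ for every variable $x_i$ that has a negative coefficient in $e$.
By (i), such a coefficient is at most $-2K$, while all coefficients of $p$ lie in $[0,K)$.
All weights and profits therefore become non-negative, and we obtain a knapsack instance with the
same number of optimal solutions as (\ref{eq:lin}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
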